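# CYCLIC PANNING: OPTIMAL DOCUMENT PLACEMENT UNDER ARBITRARY POSITION BIAS IN NEAR-LINEAR TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The GOLD PANNING framework treats each context position of a language model as a noisy binary detector. In every round it seeks the placement of $N$ documents with the largest expected information gain. Sorting finds this placement when all detectors are symmetric, but the general case was left to the $O(N^3)$ Hungarian algorithm. We remove the symmetry assumption. Our deterministic algorithm, CYCLIC PANNING, finds an exactly optimal placement for arbitrary true positive rates, false positive rates and beliefs in $O(N\log^5 N)$ time and $O(N)$ space. The running time is optimal up to logarithmic factors. We also show that a new algorithm is needed: without symmetry, sorting can obtain an arbitrarily small fraction of the information gained by a random shuffle.

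## 1 INTRODUCTION

How reliably a language model notices a relevant document depends on where the document appears in the prompt (Liu et al., 2024). Byerly & Khashabi (2025), henceforth BK, turn this dependence into an assignment problem. Each position has a true positive rate (TPR) and a false positive rate (FPR), and each document has a probability of being relevant. The most informative next prompt is a maximum-weight matching of documents to positions.

The main theorem of BK, their Theorem 4.2, solves this problem by sorting when $\mathrm{TPR}=1-\mathrm{FPR}$ at every position. That hypothesis is restrictive. A model that cites one document out of hundreds has a very small FPR at most positions, even if it often misses the relevant document. For such profiles BK offer the Hungarian algorithm or the sorting heuristic. Faster general matching algorithms still read $N^2$ weights.

Asymmetry is difficult because positions can no longer be ranked. One position may be best for confirming an unlikely document and another for rejecting a likely one. Our approach is to arrange the *beliefs* on a circle, joining $0$ to $1$, and to leave the positions unordered. On this circle, two positions never have interleaving preferences. We show that this property alone suffices for exact matching in near-linear time.

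**Our main contribution is an exact $O(N\log^5N)$ algorithm for the one-step assignment problem, with no assumption on the detectors** (Theorem 4.2). In addition: **(a)** we show that symmetry is necessary for the optimality of entropy sorting, apart from trivial cases; **(b)** we give a counterexample to BK's Theorem 4.1, which asserts that sorting always gains at least as much as a random shuffle; **(c)** we prove our time bound for every assignment problem with non-crossing weights, using only additions, subtractions and comparisons.

## 2 ASSIGNMENT WITH ARBITRARY DETECTORS

We recall the model (§2.1), state the structural property of its information gains (§2.2), and describe the computational problem that remains (§2.3).

### 2.1 FORMAL PROBLEM DEFINITION

**Items and detectors.** There are $N$ items with independent hidden states $Z_i\in\{0,1\}$ and current beliefs $b_i=\Pr(Z_i=1)\in[0,1]$. There are $N$ detectors. Detector $j$ outputs $1$ with probability $p_j=\mathrm{TPR}_j$ on an item in state $1$, and with probability $q_j=\mathrm{FPR}_j$ on an item in state $0$. Outputs are conditionally independent given the states.

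Write $\Delta_j=p_j-q_j$. A detector is *symmetric* if $p_j=1-q_j$, and *uninformative* if $\Delta_j=0$.

**Objective.** Let $\mathcal H$ be the binary entropy in bits. Testing an item of belief $b$ with detector $j$ gains
$$f_j(b)=\mathcal H(q_j+b\Delta_j)-b\,\mathcal H(p_j)-(1-b)\,\mathcal H(q_j).\tag{1}$$
We seek a permutation
$$\sigma^\star\in\arg\max_{\sigma\in S_N}\sum_i f_{\sigma(i)}(b_i).\tag{2}$$
Unequal numbers of items and detectors are handled by padding with uninformative detectors or with items of belief $0$.

**Cost model.** Evaluating (1) takes unit time, as does adding, subtracting or comparing two reals. This is the model in which the Hungarian algorithm takes $O(N^3)$ time.

### 2.2 INFORMATION GAIN ON A CIRCLE

Since $f_j(0)=f_j(1)=0$, we may replace every belief $1$ by $0$. Let $\beta_1<\dots<\beta_n$ be the distinct beliefs that remain, and place *sites* $1,\dots,n$ clockwise on a circle. The *demand* of site $x$ is the number of items with belief $\beta_x$. Problem (2) asks us to send each detector $j$ to a site $a(j)$, meeting all demands, so as to maximize $\sum_j w_j(a(j))$, where $w_j(x)=f_j(\beta_x)$.

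Two chords *cross* if their four endpoints are distinct and alternate around the circle.

**Definition 2.1.** Weights $w_j(x)$ are *non-crossing* if, for all detectors $j\ne j'$ and all crossing chords $xy$ and $x'y'$, the difference $g=w_j-w_{j'}$ satisfies
$$\min\{g(x),g(y)\}<\max\{g(x'),g(y')\}.\tag{3}$$

Information gains satisfy (3) whenever $f_j\not\equiv f_{j'}$ (Appendix A). Identical gain functions are separated by a symbolic tie-break (Appendix F).

### 2.3 COMPUTATIONAL CHALLENGE

Let $V$ be a set of active sites, $a$ an assignment of all detectors to $V$, and $\pi:V\to\mathbb R$ a price vector. The *load* of a site is the number of detectors it holds. A *best site* of $j$ maximizes $w_j(x)-\pi(x)$ over $V$. We call $(a,\pi)$ *stable* if each detector is at one of its best sites. A stable assignment has maximum weight among assignments with the same loads, because they all pay the same total price.

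For a stable pair, the *exchange graph* on $V$ has the nonnegative edge costs
$$C(x,y)=\min_{j:\,a(j)=x}\big[w_j(x)-\pi(x)-w_j(y)+\pi(y)\big].\tag{4}$$
The cost is $\infty$ if $x$ holds no detector. A minimizing $j$ is a *witness* of the edge $x\to y$. A *probe* returns one edge cost and its witness.

The classical method moves detectors along $N$ successive shortest paths in this dense graph. To reach near-linear time, we must find shortest paths with few probes and use many paths at once.

## 3 THE CYCLIC PANNING ALGORITHM

The algorithm starts with all demand at one site and spreads it out in levels. Coarse levels make many passes over few sites, and fine levels make few passes over many sites.

Within a pass, some sites must lose one detector (*sources*) and others must gain one (*sinks*). The schedule makes sources and sinks alternate around the circle. A *gap* of a nonempty set $S$ is a maximal arc of sites outside $S$, among the sites under consideration.

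---

**Algorithm 1** CYCLIC PANNING

1. **Input:** non-crossing weights with $|w_j(x)|\le M$, and the sorted sites $x_0\le\dots\le x_{N-1}$ of the $N$ items.
2. Set $V=\{x_0\}$ and $\pi(x_0)=0$. Assign every detector to $x_0$.
3. **For** $\ell=\lceil\log_2N\rceil-1$ down to $0$:
   - Add the sites $x_{k2^\ell}$, for $0\le k2^\ell<N$, to $V$. Price each new site at $2M$ plus the largest old price.
   - **For** $r=0,\dots,2^\ell-1$, make the following *pass*:
     - For each $k\ge0$ with $(2k+1)2^\ell+r<N$, shift one unit of demand from $x_{2k\cdot2^\ell}$ to $x_{(2k+1)2^\ell}$.
     - Call REBALANCE until the loads equal the new demands.
4. **Output:** at each site, any pairing of its detectors with its items.

---

**Algorithm 2** REBALANCE

**Input:** a stable pair, and distinct sites $s_1,t_1,\dots,s_m,t_m$ in clockwise order. Each $s_k$ is a source of positive load and each $t_k$ is a sink.

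1. Compute the distances $d$ and a shortest-path tree from $s_1$. Replace $\pi$ by $\pi-d$. Let $T$ be the union of the tree paths from $s_1$ to the sinks.
2. For each $s_k\notin T$:
   - Let $G_k$ be the gap of $T$ containing $s_k$. Let $F_k$ be the vertex set of the undirected path in $T$ joining the two vertices that bound this gap.
   - Compute the distances $d_k$ from $s_k$ in the subgraph induced by $G_k\cup F_k$.
   - Let $Q_k$ be a shortest path from $s_k$ to $F_k$ in that subgraph, stopped at its first vertex $v_k\in F_k$. Let $\rho_k$ be its length.

   For $s_k\in T$, set $v_k=s_k$ and let $Q_k$ be the trivial path.
3. Set $\delta=\min\{d_k-\rho_k,0\}$ on each $G_k$, and $\delta=0$ elsewhere. Replace $\pi$ by $\pi-\delta$.
4. Call $s_k$ *forward* if $t_k$ is a descendant of $v_k$ in $T$, and *backward* otherwise. A vertex counts as its own descendant. Keep a largest one of these two classes.
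5. For each kept source, follow $Q_k$ and then descend $T$ to $t_k$ (forward) or $t_{k-1}$ (backward). Fix a witness for every edge on these paths, then move each witness along its edge.

---

**Computational complexity.** With $K$ active sites, one call of REBALANCE takes $O(K\log^3N)$ time and serves at least half of the sources. A pass therefore takes $O(\log N)$ calls. Level $\ell$ has $2^\ell$ passes and $K=O(N/2^\ell)$, so each level takes $O(N\log^4N)$ time.

## 4 THEORETICAL ANALYSIS

We first show that the symmetric case cannot be extended by a sharper analysis of sorting. An *entropy-sorting rule* fixes an order of the detectors and gives the $k$th detector to the item with the $k$th largest entropy. GOLD PANNING is the rule that orders detectors by decreasing $|\Delta_j|$.

**Theorem 4.1** (Limits of Sorting).

*(a) If an entropy-sorting rule solves (2) for every belief vector, then either all the $f_j$ coincide, or every detector is symmetric or uninformative.*

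*(b) Already for $N=2$, the gain of GOLD PANNING can be an arbitrarily small fraction of the expected gain of a uniformly random permutation.*

*(c) Some gain matrices are not anti-Monge under any ordering of their rows and columns.*

Here a matrix is anti-Monge if $W_{ij}+W_{kl}\ge W_{il}+W_{kj}$ whenever $i<k$ and $j<l$. This is the property on which BK's proof rests. Our main theorem does without it.

**Theorem 4.2** (Myopic Optimality for Arbitrary Detectors). *For all $(p_j,q_j)\in[0,1]^2$ and all beliefs in $[0,1]^N$, CYCLIC PANNING with symbolic tie-breaking returns an exact maximizer of (2). It is deterministic and uses $O(N\log^5N)$ time, $O(N\log^4N)$ evaluations of (1), and $O(N)$ space. Any exact algorithm that branches only on comparisons needs $\Omega(N\log N)$ time in the worst case.*

The entropy function enters the upper bound only through (3). The algorithmic statement is more general.

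**Theorem 4.3** (Non-Crossing Assignment). *Suppose $N$ detectors have non-crossing weights, available through unit-time evaluations and bounded in absolute value by a given $M$. For positive integer demands summing to $N$, Algorithm 1 finds a maximum-weight assignment in $O(N\log^5N)$ time, with $O(N\log^4N)$ evaluations and $O(N)$ space.*

The proof has three parts. Appendix C shows that, although the exchange graph is dense, shortest paths from a common source never cross. Appendix D uses this to compute shortest paths among $K$ sites with $O(K\log^2K)$ probes. Appendix E shows that a single tree reaching all the sinks confines every other source between its two neighboring sinks. The remaining searches are then independent, and at least half of the resulting paths can be used together.

## 5 RELATED WORK

**Position bias.** Tang et al. (2024) aggregate answers over random permutations. The model, formula (1) and the symmetric case are due to BK. A later version of their paper sorts by belief and bounds the number of rounds needed to find one relevant document under a drift assumption. That objective differs from (2).

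**Comparing channels.** Studying the concavity of a difference of mutual informations is classical (van Dijk, 1997; Geng et al., 2010). We claim no novelty for the second-derivative calculation in Appendix A. Our contribution is its algorithmic use through (3).

**Exact assignment.** Kuhn's (1955) method handles arbitrary weights. The flow algorithm of Chen et al. (2022) gives $N^{2+o(1)}$ time for polynomially bounded integer weights. Monge instances are solved greedily (Hoffman, 1963; Burkard et al., 1996).

The closest algorithmic results are near-linear matching algorithms under quadrangle inequalities (Marcotte & Suri, 1991; Aggarwal et al., 1995; Buss & Yianilos, 1998). They require both sides of the matching to be ordered along curves, whereas (3) orders only one side. Kaplan & Nussbaum (2013) solve minimum-cost flow in a given $n$-vertex outerplanar network in $O(n\log^2n)$ time. Our network is dense, and its non-crossing subgraph changes with the prices. We know of no published subquadratic exact algorithm for (2) with arbitrary detectors.

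**Techniques.** Prices and demand scaling follow Edmonds & Karp (1972). Agarwal et al. (2019) make augmentation costs depend on the smaller side of a matching, as we do at coarse levels. Appendix D adapts Wilber's (1988) idea of computing optimistically and then checking by matrix searching (Aggarwal et al., 1987). Fakcharoenphol & Rao (2006) accelerate Dijkstra's algorithm using Monge blocks, a stronger property than we assume. Our probe structure is a simple variant of the dynamic envelope of Overmars & van Leeuwen (1981).

## 6 CONCLUSION

Sorting by uncertainty needs symmetric detectors, but near-linear exact optimization does not. For every profile of binary detectors, the circular structure of the information gain allows the most informative placement to be found without forming the gain matrix.

## A INFORMATION GAIN

**Proposition A.1.** *Suppose $g=f_j-f_{j'}$ is not identically zero, and let $0\le z_1<z_2<z_3<z_4<1$. Then*
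$$\min\{g(z_1),g(z_3)\}<\max\{g(z_2),g(z_4)\}.$$

Applying this to both $g$ and $-g$ gives (3).

*Proof.* Say that a sequence *alternates* if its terms are alternately $\ge0$ and $\le0$, starting with either sign.

**Step 1: $g''$ does not alternate at three increasing points of $(0,1)$.** If $\Delta_j=0$, then $f_j\equiv0$. Otherwise $\mu=q_j+b\Delta_j$ lies in $(0,1)$ for $b\in(0,1)$, and
$$\mu(1-\mu)=b(1-b)\Delta_j^2+b\,p_j(1-p_j)+(1-b)\,q_j(1-q_j).$$
Hence
$$(\ln2)f_j''(b)=-\frac{\Delta_j^2}{\mu(1-\mu)}=-\frac1{b(1-b)+\lambda_j(b)},\tag{5}$$
where
$$\lambda_j(b)=\frac{b\,p_j(1-p_j)+(1-b)\,q_j(1-q_j)}{\Delta_j^2}$$
is affine and nonnegative.

If exactly one of the two detectors is uninformative, $g''$ has a constant strict sign. If neither is, $g''$ has the sign of the affine function $\lambda_j-\lambda_{j'}$. An affine function that alternates at three points is zero. That would give $g''\equiv0$, and then $g\equiv0$ because $g(0)=g(1)=0$.

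**Step 2: A violation would make $g''$ alternate.** Suppose that $\min\{g(z_1),g(z_3)\}\ge\max\{g(z_2),g(z_4)\}$. By the mean value theorem, $g'$ is $\le0$, $\ge0$ and $\le0$ at points of $(z_1,z_2)$, $(z_2,z_3)$ and $(z_3,z_4)$ respectively. Moreover,
$$[g(z_1)-g(0)]+[g(1)-g(z_4)]=g(z_1)-g(z_4)\ge0.$$
If the second bracket is nonnegative, then $g'\ge0$ somewhere in $(z_4,1)$. Otherwise the first bracket is positive, so $z_1>0$ and $g'>0$ somewhere in $(0,z_1)$.

In both cases $g'$ alternates at four increasing points of $(0,1)$. By the mean value theorem, $g''$ alternates at three, contradicting Step 1. $\square$

## B PROOF OF THEOREM 4.1

**(a)** Number the detectors in the rule's order, and let $g=f_j-f_{j+1}$. Take $j-1$ beliefs equal to $1/2$, two beliefs $b,b'$ with $0<\mathcal H(b')<\mathcal H(b)<1$, and all other beliefs equal to $0$. Optimality implies $g(b)\ge g(b')$.

Letting $b'\to1-b$ gives $g(b)\ge g(1-b)$. Replacing $b$ by $1-b$ gives equality. Thus the function $o(b)=f_j(b)-f_j(1-b)$ does not depend on $j$.

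Consider an informative detector. Complementing its output changes neither its gain nor whether it is symmetric, so assume $\Delta_j>0$. Put $\alpha=q_j/\Delta_j$ and $\gamma=(1-p_j)/\Delta_j$. These are nonnegative, and $1+\alpha+\gamma=1/\Delta_j$. By (5),
$$-(\ln2)f_j''(b)=\Delta_j\Big(\frac1{b+\alpha}+\frac1{1-b+\gamma}\Big),$$
so
$$-(\ln2)\,o''(b)=\Delta_j\Big(\frac1{b+\alpha}-\frac1{b+\gamma}+\frac1{1-b+\gamma}-\frac1{1-b+\alpha}\Big).$$
If the detector is not symmetric, then $\alpha\ne\gamma$. This rational function then has exactly two poles in $(-\infty,0]$: one at $-\alpha$ with positive residue and one at $-\gamma$ with negative residue. So $o$ is nonzero and determines $\alpha$, $\gamma$ and $f_j$.

Symmetric and uninformative detectors have $o\equiv0$. The two cases $o\not\equiv0$ and $o\equiv0$ give the two alternatives in (a).

**(b)** Take $(p_1,q_1)=(1,1/3)$ and $(p_2,q_2)=(1/2,0)$, with beliefs $2\varepsilon$ and $1-\varepsilon$ for $0<\varepsilon<1/4$. GOLD PANNING gives detector $1$ to the first item. Since $f_1'(0)=\log_23$ and $f_2'(1)=-1$, concavity bounds its gain by $\varepsilon(2\log_23+1)$.

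A random permutation has expected gain at least
$$\tfrac12f_2(2\varepsilon)=\tfrac12\big(\mathcal H(\varepsilon)-2\varepsilon\big)\ge\tfrac\varepsilon2\big(\log_2(1/\varepsilon)-2\big).$$
The ratio tends to $0$ as $\varepsilon\to0$.

**(c)** Take beliefs $1/4,1/2,3/4$ and detectors $(1/2,1/2)$, $(1/2,0)$, $(1,1/2)$. To three decimals, the columns of the gain matrix are
$$(0,0,0),\qquad(0.294,\,0.311,\,0.204),\qquad(0.204,\,0.311,\,0.294).$$
In an anti-Monge matrix, the difference of any two columns is monotone. Comparing the first two columns forces belief $1/4$ into the middle row. Comparing the first and third forces belief $3/4$ there. $\square$

## C THE EXCHANGE GRAPH

In Appendices C–E, the weights are non-crossing and $(a,\pi)$ is stable. A site is *occupied* if its load is positive.

A real function $\delta$ is *feasible on* $U\subseteq V$ if
$$\delta(y)\le\delta(x)+C(x,y)\qquad(x,y\in U).$$
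An edge attaining equality is *tight*. Constants are feasible, and so are distances within $U$ from an occupied site. Pointwise minima of feasible functions are feasible.

Replacing $\pi$ by $\pi-\delta$ changes $C(x,y)$ to $C(x,y)+\delta(x)-\delta(y)$. If $\delta$ is feasible on $V$, this preserves stability and gives every tight edge cost zero.

**Lemma C.1** (Separation). *Let $X,Y$ be disjoint nonempty sets of sites, each the vertex set of a connected graph of chords. If no chord of one graph crosses a chord of the other, then $Y$ lies in one gap of $X$.*

*Proof.* A chord of $Y$ joining two different gaps would have vertices of $X$ on both sides. Since $X$ is connected, one of its chords would cross it. $\square$

**Lemma C.2** (No Crossings). *Let $xy$ and $x'y'$ be crossing chords on $V$.*

*(i) There are no distinct detectors $j,j'$ such that $x,y$ are best for $j$ and $x',y'$ are best for $j'$.*

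*(ii) If $x,x'$ are occupied and $\delta$ is feasible on $\{x,x'\}$, the following cannot both hold:*
$$\delta(x)+C(x,y)\le\delta(x')+C(x',y),\qquad \delta(x')+C(x',y')\le\delta(x)+C(x,y').$$

*(iii) The edges $x\to y$ and $x'\to y'$ cannot both be tight for a function feasible on these four sites.*

*Proof.* (i) Put $u_j=\max_V(w_j-\pi)$. The function $w_j-w_{j'}-u_j+u_{j'}$ would be $\ge0$ at $x,y$ and $\le0$ at $x',y'$. This contradicts (3).

(ii) Let $j$ witness $x\to y$ and let $j'$ witness $x'\to y'$. They differ because they are held at different sites. Define
$$r(z)=w_j(x)-\pi(x)-w_j(z)+\pi(z).$$
Then $r(z)\ge C(x,z)$, with equality at $z=y$, and $r(x)=0$. Define $r'$ in the same way from $j'$ and $x'$. The function
$$\psi(z)=\delta(x')+r'(z)-\delta(x)-r(z)$$
equals $w_j(z)-w_{j'}(z)$ plus a constant. Feasibility gives $\psi(x)\ge0\ge\psi(x')$. The two displayed inequalities would give $\psi(y)\ge0\ge\psi(y')$, contradicting (3).

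(iii) Tight edges have occupied tails, and tightness with feasibility implies both inequalities in (ii). $\square$

We use the following theorem of Aggarwal et al. (1987). Suppose a matrix $A$ has $R$ rows and $R'$ columns, and $A_{ik'}<A_{ik}$ implies $A_{i'k'}<A_{i'k}$ whenever $i<i'$ and $k<k'$. Then the leftmost minima of all rows can be found with $O(R+R')$ entry evaluations and other operations.

**Lemma C.3** (Batch Relaxation). *Let $X,Y\subseteq V$ lie in disjoint arcs and be given in circular order. Let $\delta$ be feasible on $X$. The values $\min_{x\in X}[\delta(x)+C(x,y)]$ for all $y\in Y$, with minimizers, can be computed with $O(|X|+|Y|)$ probes and other operations.*

*Proof.* Discard the unoccupied sites of $X$. If none remain, all values are $\infty$. Otherwise form the implicit matrix $\delta(x)+C(x,y)$, listing its rows $y$ clockwise and its columns $x$ counterclockwise along their arcs.

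If $x$ precedes $x'$ and $y$ precedes $y'$, then $x'y$ and $xy'$ cross. By Lemma C.2(ii), if column $x'$ is at most column $x$ in row $y$, it is strictly smaller in row $y'$. The cited theorem applies. $\square$

**Lemma C.4** (Probes and Moves). *In $O(N)$ space, one can answer a probe in $O(\log N)$ time with $O(1)$ weight evaluations. One can insert or delete a detector at a site in $O(\log^3N)$ time with $O(\log^2N)$ weight evaluations.*

*Proof.* The case $n=1$ is trivial. Fix a site $x$, and list all other sites, active or not, clockwise from $x$ as $z_1,\dots,z_{n-1}$. Put $\phi_j(k)=w_j(z_k)-w_j(x)$. Then
$$C(x,z_k)=\pi(z_k)-\pi(x)-\max_{j:\,a(j)=x}\phi_j(k).$$
The maximum does not depend on the prices.

Store the detectors held at $x$ in the leaves of an AVL tree, in decreasing order of $\phi_j(1)$, with ties broken by index. If $j$ precedes $j'$, then $\{k:\phi_j(k)\ge\phi_{j'}(k)\}$ is an initial segment. Otherwise there would be $1<k<k'$ such that $g=w_j-w_{j'}$ satisfies
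$$g(z_1)\ge g(x),\qquad g(z_k)<g(x),\qquad g(z_{k'})\ge g(x).$$
This contradicts (3) for the chords $z_1z_{k'}$ and $xz_k$.

At an internal node, let $J$ and $J'$ be the detectors in the left and right subtrees. The set
$$\Big\{k:\max_{j\in J}\phi_j(k)\ge\max_{j'\in J'}\phi_{j'}(k)\Big\}=\bigcup_{j\in J}\bigcap_{j'\in J'}\{k:\phi_j(k)\ge\phi_{j'}(k)\}$$
is also an initial segment. Store its length at the node. A query for $k$ then reaches a maximizing leaf by one descent.

An insertion or deletion affects $O(\log N)$ nodes. Recompute their stored lengths from the bottom up by binary search on $k$. Each of the $O(\log N)$ search steps at a node makes one query in each child. $\square$

## D SHORTEST PATHS

**Proposition D.1.** *Let $U\subseteq V$ consist of $K\ge2$ sites given in circular order, and let $s\in U$ be occupied. In the subgraph induced by $U$, the distances $d$ from $s$ and a shortest-path tree can be found with $O(K\log^2K)$ probes and other operations, in $O(K)$ working space.*

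*Proof.* All distances are finite, since $s$ is occupied. In this proof, gaps are taken in $U$ and tightness refers to $d$.

**Step 1: Dijkstra's rule is valid inside one gap.** Suppose $s\in S\subseteq U$, and every vertex of $S$ is reachable from $s$ by tight edges within $S$. Let $I$ be a gap of $S$, with labels
$$e(y)=\min_{x\in S}\,[d(x)+C(x,y)]\qquad(y\in I).\tag{6}$$
We claim that any $y\in I$ of smallest label has $e(y)=d(y)$.

Take a shortest path from $s$ to $y$. Let $x$ be its last vertex in $S$, and let $y'$ be the next vertex. By Lemmas C.2(iii) and C.1, the part from $y'$ to $y$ lies in one gap of $S$. Hence $y'\in I$, and
$$e(y)\le e(y')\le d(x)+C(x,y')=d(y')\le d(y)\le e(y).$$
This proves the claim. A minimizer in (6) supplies a tight edge into $y$, so $S\cup\{y\}$ again satisfies the hypothesis.

**Step 2: Runs.** Cut the circle at $s$ to order $U\setminus\{s\}$ from left to right. Consider two lists $A,B$ of sites with arbitrary finite labels $e$, where all of $A$ lies to the left of all of $B$. List $A$ from left to right and $B$ from right to left. A *step* does the following:

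1. Select a remaining site $v$ of smallest label, and record $\delta(v)=e(v)$.
2. Delete $v$ and all its predecessors in its list.
3. Replace $e(y)$ by $\min\{e(y),\delta(v)+C(v,y)\}$ for every remaining $y$.

A *run* is a sequence of steps. Its recorded values are nondecreasing because $C\ge0$. If $v$ is selected before $v'$, then also $\delta(v')\le\delta(v)+C(v,v')$. So $\delta$ is feasible on the selected sites.

The selected sites and the remaining sites lie in disjoint arcs. By Lemma C.3, the labels left by a given run can therefore be computed in $O(|A|+|B|)$ operations.

**Step 3: Computing a run.** Let $h$ be a power of two with $|A|,|B|\le2h$. We define a procedure ADVANCE$(A,B,e,h)$ that returns a run deleting at least $\min\{h,|A|+|B|\}$ sites. It stops whenever both lists are empty.

For $h=1$, it makes one step directly. For $h>1$, it performs the following iteration at most twice and returns all the steps it has accepted.

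Let $A',B'$ be the first $h$ sites of each current list, or the whole list if it is shorter. Call the other remaining sites *hidden*. Apply ADVANCE$(A',B',e,h/2)$ to a copy of the labels, obtaining selections $v_1,\dots,v_t$. By Lemma C.3, compute
$$\hat e(y)=\min\Big\{e(y),\ \min_{i\le t}\,[\delta(v_i)+C(v_i,y)]\Big\}$$
for all hidden $y$. Let $\mu$ be the least of these values, attained at $y^*$. Put $\mu=\infty$ if no site is hidden.

- If $\mu\ge\delta(v_t)$, accept all $t$ steps and update the lists and labels.
- Otherwise let $\tau<t$ be the number of indices $i$ with $\delta(v_i)\le\mu$. Accept the first $\tau$ steps, then a step selecting $y^*$ with $\delta(y^*)=\mu$, and return immediately.

*Validity.* The steps of the recursive call never delete a hidden site. Throughout those steps, every hidden label is at least $\mu$. Thus each accepted $v_i$ has smallest label in the full lists.

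In the second case, the label of $y^*$ already equals $\mu$ after $\tau$ steps, because later selections have values greater than $\mu$ and costs are nonnegative. At that moment, every remaining label in $A'\cup B'$ is at least $\delta(v_{\tau+1})>\mu$. So selecting $y^*$ is valid.

*Progress.* An iteration in the first case deletes at least $h/2$ sites or empties the lists. An iteration in the second case deletes more than $h$ sites, since $y^*$ was hidden. This gives the required number of deletions.

*Cost.* The number of probes and other operations satisfies $\mathrm{cost}(h)\le2\,\mathrm{cost}(h/2)+O(h)$. It is therefore $O(h\log(2h))$. The working space is $O(h)$.

**Step 4: Recursion on gaps.** Suppose we are given $I$ with the labels (6). Split $I$ into two halves $A,B$, and call ADVANCE with the least power of two $h\ge|I|$. The resulting run deletes all of $I$.

Before each step of this run, the remaining sites form a gap of the set consisting of $S$ and the sites selected so far. Their labels are given by (6) for that set. By Step 1, every recorded value is a true distance.

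Let $S'$ be $S$ together with all selected sites. We compute (6) with respect to $S'$ for the unselected sites of $I$, starting from their original labels. Halve $I$, apply Lemma C.3 from the selected sites in each half to the unselected sites in the other, and recurse within the halves. This costs $O(|I|\log(2|I|))$.

The last site of each nonempty list must have been selected. Hence every gap of $S'$ inside $I$ has at most $|I|/2$ sites. Solve each such gap recursively, with $S'$ in place of $S$.

We start with $S=\{s\}$ and $I=U\setminus\{s\}$. The recursion has depth $O(\log K)$, and the gaps at each depth are disjoint. The total cost is $O(K\log^2K)$. Storing a minimizer with each label gives every site a tight edge from a site settled earlier. These edges form the required tree. $\square$

## E REBALANCING

**Proposition E.1.** *Let $K=|V|$. Algorithm 2 preserves stability. For at least $m/2$ disjoint source–sink pairs, each adjacent in the list $s_1,t_1,\dots,s_m,t_m$, it lowers the source's load by one and raises the sink's load by one. No other load changes. It uses $O(K\log^2N)$ probes and other operations, and moves fewer than $K$ detectors.*

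*Proof.* After line 1, the edges of $T$ have cost zero. They do not cross, by Lemma C.2(iii).

**Step 1: The shape of the tree.** Removing an edge of $T$ leaves two vertex-disjoint trees. By Lemma C.1, their vertex sets are complementary arcs in the circular order on $T$. This has two consequences.

First, in the linear order on $T$ starting at $s_1$, the descendants of any vertex form an interval.

Second, each edge separates exactly two of the pairs consisting of a vertex of $T$ and its clockwise successor in $T$. Since $T$ contains every sink, different sources outside $T$ lie in different gaps. Each edge of $T$ therefore lies on at most two of the paths $F_k$, and
$$\sum_k|G_k\cup F_k|=O(K).\tag{7}$$

**Step 2: The local searches give feasible prices.** Fix $s_k\notin T$. Let $D$ denote distances from $s_k$ in the whole exchange graph after line 1. Put
$$\rho=\min_{x\in T}D(x),\qquad\delta_k=\min\{D-\rho,0\}.$$
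The function $\delta_k$ is feasible on $V$ and vanishes on $T$. Every edge of $T$ is tight for $\delta_k$. So is every edge of a shortest path from $s_k$ of length at most $\rho$. By Lemma C.2(iii), such a path crosses no edge of $T$.

Let $u,u'$ be the vertices bounding $G_k$. A chord from $x\in G_k$ to $y\notin G_k\cup F_k$ separates $u$ from $u'$. The tree path from $u$ to $u'$ avoids $x$ and $y$, so one of its edges crosses that chord. Consequently, a shortest path from $s_k$ of length at most $\rho$ stays in $G_k$ until it first meets $T$, and it can first meet $T$ only in $F_k$.

It follows that $\rho_k=\rho$. It also follows that every $x$ with $D(x)<\rho$ lies in $G_k$ and has $d_k(x)=D(x)$. Since $d_k\ge D$ wherever $d_k$ is defined, $\delta_k$ equals $\min\{d_k-\rho_k,0\}$ on $G_k$ and vanishes elsewhere.

The gaps $G_k$ are disjoint, so the function $\delta$ in line 3 is the pointwise minimum of $0$ and all the $\delta_k$. It is therefore feasible, and line 3 preserves stability. Afterwards every edge of
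$$\Gamma=T\cup\bigcup_kQ_k$$
has cost zero. The directed graph $\Gamma$ is acyclic and has fewer than $K$ edges, because the nontrivial $Q_k$ are simple paths through different gaps and meet $T$ only at their ends.

**Step 3: Every source reaches an adjacent sink.** The source $s_1$ is the root, so it is forward.

For $k\ge2$, the vertex $v_k$ has a descendant $z$ in the closed interval from $t_{k-1}$ to $t_k$. If $s_k\in T$, take $z=s_k$. Otherwise $v_k$ lies on the tree path joining the two vertices that bound $G_k$, and one of those two is its descendant.

By the construction of $T$, some sink is a descendant of $z$. The descendants of $z$ form an interval containing $z$ and that sink. Hence they include $t_{k-1}$ or $t_k$. All paths required in line 5 therefore exist.

Paths in the kept class have distinct sinks. If two of them run from $s$ to $t$ and from $s'$ to $t'$, then the chords $ss'$ and $tt'$ cross, because both paths are forward or both are backward.

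**Step 4: No detector is needed twice.** The edges of one path have distinct tails, so they have distinct witnesses. Suppose detector $j$ witnesses edges on two kept paths, from $s$ to $t$ and from $s'$ to $t'$. These edges share the tail $x=a(j)$. Write them as $x\to y$ and $x\to y'$, where possibly $y=y'$.

Let $X$ consist of the vertices of both paths up to and including $x$. Let $Y$ consist of their vertices after $x$. Every vertex of $X$ reaches $x$ in $\Gamma$, and every vertex of $Y$ is reached from $x$ by a nonempty path. Since $\Gamma$ is acyclic, $X\cap Y=\emptyset$.

The set $X$ is connected by path edges whose witnesses are held in $X\setminus\{x\}$. The set $Y$ is connected by path edges whose witnesses are held in $Y$, together with the chord $yy'$ if $y\ne y'$. Each path edge has cost zero, so it joins two best sites of its witness. The chord $yy'$ joins two best sites of $j$, which is held at $x$.

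The two families of chords thus belong to disjoint sets of detectors. By Lemma C.2(i), no chord of one family crosses a chord of the other. By Lemma C.1, $Y$ lies in one gap of $X$. This is impossible, since $s,s'\in X$, $t,t'\in Y$, and $ss'$ crosses $tt'$.

So line 5 moves each chosen witness once, from one of its best sites to another. Stability is preserved. Along each path, the load changes cancel except at the two ends.

**Step 5: Cost.** Proposition D.1 and (7) bound all shortest-path computations by $O(K\log^2N)$ probes and other operations. This also covers sorting the sets $G_k\cup F_k$.

Parent pointers and depths give each $F_k$ in $O(|F_k|)$ time. A depth-first numbering of $T$ answers descendant tests in constant time. By Step 4, the kept paths are edge-disjoint in $\Gamma$. They can therefore be listed in $O(K)$ time, and they move fewer than $K$ detectors. $\square$

## F PROOFS OF THEOREMS 4.2 AND 4.3

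*Proof of Theorem 4.3.* The initial pair is stable. Activating a site preserves stability: its value $w_j(x)-\pi(x)$ to any detector is at most $-M$ minus the largest old price, and every old site has at least that value.

Regard item $i$ as one unit of demand. Before level $\ell$, this unit sits at $x_{2^{\ell+1}\lfloor i/2^{\ell+1}\rfloor}$. Pass $r$ relocates the units $i=(2k+1)2^\ell+r$. After the level, unit $i$ sits at $x_{2^\ell\lfloor i/2^\ell\rfloor}$. The demands are thus always nonnegative, and after level $0$ they are the required ones.

In one pass, the net change of demand summed over all sites up to $x$ is minus the number of participating $k$ with
$$x_{2k\cdot2^\ell}\le x<x_{(2k+1)2^\ell}.$$
These half-open intervals are disjoint, so each such sum is $0$ or $-1$. The total change is $0$. Hence the nonzero changes are $-1,+1,\dots,-1,+1$ in order. Each source is occupied, because its load exceeds a nonnegative demand by one.

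Proposition E.1 therefore applies. Removing disjoint adjacent source–sink pairs preserves alternation and leaves the other loads unchanged, so it applies to each later call as well. After $O(\log N)$ calls, the loads equal the demands. The final assignment is stable with the required loads, and so it is optimal.

By Proposition E.1 and Lemma C.4, a call takes $O(K\log^3N)$ time and $O(K\log^2N)$ weight evaluations. At level $\ell$ we have $K\le\lceil N/2^\ell\rceil\le2N/2^\ell$, and preparing a pass takes $O(N/2^\ell)$ time. The total time is
$$\sum_{\ell=0}^{\lceil\log_2N\rceil-1}2^\ell\cdot O(\log N)\cdot O\Big(\frac N{2^\ell}\log^3N\Big)=O(N\log^5N).$$
The same sum with one fewer logarithm bounds the evaluations. Sorting and the $N$ initial insertions cost less. All structures use $O(N)$ space. $\square$

*Proof of Theorem 4.2.* **Upper bound.** Form the sites as in §2.2, and put
$$w_j(x)=f_j(\beta_x)+\eta\,j\,x.$$
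If $f_j\not\equiv f_{j'}$, Proposition A.1 gives (3) at $\eta=0$. These finitely many strict inequalities persist for small $\eta>0$. If $f_j\equiv f_{j'}$ with $j\ne j'$, the difference $\eta(j-j')x$ is strictly monotone in $x$, which also gives (3).

Since $0\le f_j\le1$, Theorem 4.3 applies with $M=2$ for all sufficiently small $\eta>0$.

No numerical value of $\eta$ is needed. The algorithm only adds, subtracts and compares weights and prices. We represent $\alpha+\gamma\eta$ by the pair $(\alpha,\gamma)$ and compare pairs lexicographically. Any finite initial part of this symbolic execution agrees with the real execution for all sufficiently small $\eta>0$. It therefore stops within the bounds of Theorem 4.3, and its output is optimal for all such $\eta$. Letting $\eta\to0$ shows that the output solves (2).

**Lower bound.** Take symmetric detectors with $\Delta_1>\dots>\Delta_N>0$. In (5), $\lambda_j=(1-\Delta_j^2)/(4\Delta_j^2)$ is constant in $b$ and increases with $j$. For $j<j'$, the difference $f_j-f_{j'}$ is therefore strictly concave. It is symmetric about $1/2$, so it is strictly increasing on $[0,1/2]$.

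For distinct beliefs in $(0,1/2)$, exchanging an inverted pair strictly increases the gain. The unique optimum thus sorts the beliefs. All $N!$ permutations occur as unique answers, so any comparison tree has depth $\Omega(\log N!)=\Omega(N\log N)$. $\square$

## G LIMITATIONS

**One-step objective.** Like the theorem it extends, Theorem 4.2 optimizes the information gained in the current round. It makes no claim about the best policy over several rounds.

**Detector model.** We keep BK's assumptions of calibrated, conditionally independent detectors. The proof of Proposition A.1 uses the fact that their outputs are binary.

**Running time.** A factor of $\log^4N$ separates our upper and lower bounds, and sorting remains faster for symmetric detectors. The bounds count exact real operations. We report no experiments and do not claim a practical speedup at small $N$.
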